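# An asymptotically optimal ratio for k-submodular maximization with knapsack constraints and many matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function is defined on $k$-tuples of disjoint subsets of a ground set. We study the maximization of a nonnegative $k$-submodular function, $k\ge2$, under $m$ matroid and $d$ knapsack constraints. For $d=1$, Yu, Li, Zhou and Liu obtained the ratios $\frac{1-e^{-(m+2)}}{m+2}$ for monotone functions and $\frac{1-e^{-(m+3)}}{m+3}$ for non-monotone functions. We give a randomized algorithm with ratio $\frac{4-\varepsilon}{m+8d}$ in both cases, provided that $0<\varepsilon\le\frac12$ and $m\ge\varepsilon^{-c_0}$, where $c_0$ is a large absolute constant. It runs in polynomial time for fixed $\varepsilon$. By a hardness theorem of Hajiaghayi and Mittal, the constant $4$ is best possible as $m\to\infty$.

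**Keywords** $k$-Submodularity · Matroid intersection · Knapsack constraint · Approximation algorithm

**Mathematics Subject Classification** 90C27 · 68W25 · 68W20

## 1 Introduction

Let $G$ be a set of $n$ elements, and let $(k+1)^G$ be the family of tuples $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $G$. The elements of $X_\ell$ are said to have label $\ell$. The meet $\mathbf x\sqcap\mathbf x'$ has components $X_\ell\cap X'_\ell$. The join $\mathbf x\sqcup\mathbf x'$ has components $(X_\ell\cup X'_\ell)\setminus\bigcup_{j\ne\ell}(X_j\cup X'_j)$. Following Huber and Kolmogorov (2012), a function $f$ on $(k+1)^G$ is *$k$-submodular* if all $\mathbf x,\mathbf x'$ satisfy

$$f(\mathbf x)+f(\mathbf x')\ge f(\mathbf x\sqcup\mathbf x')+f(\mathbf x\sqcap\mathbf x').$$

The case $k=1$ is ordinary submodularity.

### 1.1 Related work

For a monotone submodular function and $m\ge2$ matroids, Lee et al. (2010) obtained the ratio $1/(m+\varepsilon)$. Sarpatwar et al. (2019) obtained $\frac{1-e^{-(m+1)}}{m+1}$ with an additional knapsack. Without a knapsack, Feldman and Ward (2026) improved the leading constant, and Singer and Thiery (2026) reached $(2-o(1))/m$. For linear objectives, Hajiaghayi and Mittal (2026) achieved $(4-O(1/\log m))/m$ and proved that the constant $4$ is optimal.

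Unconstrained $k$-submodular maximization was studied by Ward and Živný (2016) and Iwata et al. (2016). Under one matroid, Sakaue (2017) obtained $1/2$ for monotone functions, and Wang et al. (2026) obtained $0.48$ for non-monotone functions. Under a fixed number of knapsacks, Zhou et al. (2025) obtained $1/2-\varepsilon$ for monotone functions, and Chen et al. (2026) obtained the same ratio without monotonicity.

For a knapsack together with $m$ matroids, Liu et al. (2023) gave the ratio $\frac{1-e^{-(m+1)}}{2(m+1)}$ for monotone $k$-submodular functions. Yu et al. (2023) raised it to $\frac{1-e^{-(m+2)}}{m+2}$ and gave $\frac{1-e^{-(m+3)}}{m+3}$ in the non-monotone case. Both ratios are asymptotic to $1/m$. Results on set functions do not apply directly to this problem, because $f$ is undefined when an element receives two labels.

### 1.2 Our contributions

- For nonnegative $k$-submodular functions with $k\ge2$, monotone or not, we obtain the ratio $\frac{4-\varepsilon}{m+8d}$ under $d$ knapsacks and $m\ge\varepsilon^{-c_0}$ matroids. The algorithm is randomized, and the exponent of its running time depends only on $\varepsilon$. For $d=1$, this improves both theorems of Yu et al. (2023) by a factor tending to $4$, and the new leading constant is optimal.
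- The threshold for $m$ is polynomial in $1/\varepsilon$. For every large fixed $m$ we therefore get the ratio $(4-m^{-c})/(m+8d)$, with an absolute constant $c>0$. Even for linear objectives and $d=0$, this improves the $O(1/\log m)$ error term of Hajiaghayi and Mittal (2026) for matroid intersection, although their algorithm is faster.

The constant $c_0$ is large, and we claim no improvement for small $m$.

The framework comes from Hajiaghayi and Mittal (2026). We take the following ideas from them: a quadratic potential in the style of Motzkin and Straus (1965) with a diagonal penalty, the selection of small groups whose neighborhoods are cheap to delete, a graph of parallel pairs, the use of more candidate groups than are selected, and rounding that otherwise yields a cutting plane. The density threshold for knapsacks follows Badanidiyuru and Vondrák (2014). Greedy relabeling of the current support is also used by Yu et al. (2023).

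Three ingredients distinguish our analysis. First, square roots of weights and a choice of sampling rate replace the descent through growing groups, so groups of size polynomial in $1/\varepsilon$ suffice. Second, the matroid analysis allows each group to depend on the current solution, so actual marginal gains can be tested. Third, a relabeling argument shows that most of the optimum passes these tests.

### 1.3 Organization

Section 2 collects notation and standard facts. Section 3 describes the algorithm. Section 4 proves the approximation ratio, and Sect. 5 discusses its tightness. The longer proofs of lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 k-Submodular function

Throughout, $k\ge2$, and $f$ is nonnegative, $k$-submodular and given by a value oracle. Write $U(\mathbf x)=\bigcup_\ell X_\ell$, and let $\mathbf 0$ be the empty tuple. Given $U\subseteq G$, the *greedy algorithm* scans $U$ and gives each element a label of largest marginal gain.

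**Lemma 1** (Ward and Živný 2016). *The function $f$ is orthant submodular: the gain from giving a fixed label to an unlabeled element cannot increase when further elements are labeled. The greedy algorithm on $U$ returns a value of at least $\frac13\max\{f(\mathbf x):U(\mathbf x)\subseteq U\}$.*

### 2.2 Knapsack and matroid constraints

Let $\mathcal M_1,\dots,\mathcal M_m$ be matroids on $G$, given by independence oracles, with rank functions $r_i$ and closures $\mathrm{cl}_i$. Let $c_1,\dots,c_d$ be nonnegative cost vectors, with budgets scaled to $1$. For a vector $y$, write $y(Z)=\sum_{e\in Z}y_e$. The problem is

$$\mathrm{OPT}=\max\{f(\mathbf x):\ c_j(U(\mathbf x))\le1\ \ \forall j,\quad U(\mathbf x)\text{ is independent in }\mathcal M_i\ \ \forall i\}.\tag{1}$$

We remove the elements that are infeasible on their own, and put $c=\sum_jc_j$.

In a matroid, a set $A$ is *independent over* $Z$ if $r(Z\cup A)=r(Z)+|A|$. Two elements $e,g$ are *parallel over* a flat $F$ if $\mathrm{cl}(F+e)=\mathrm{cl}(F+g)\ne F$. The *matroid polytope* $\{y\ge0:y(Z)\le r(Z)\ \forall Z\}$ is the convex hull of the independent sets (Edmonds 1970).

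**Lemma 2.**

(i) *Let $I$ be independent over $Z$, and let $Z\subseteq Z'$. Removing at most $r(Z')-r(Z)$ elements makes $I$ independent over $Z'$. Any prescribed subset of $I$ that is independent over $Z'$ can be kept.*

(ii) *For $y$ in the matroid polytope and any set $Z$, there is $0\le y'\le y$ with $\|y-y'\|_1\le r(Z)$ and $y'(\mathrm{cl}(Z+e))\le1$ for all $e$.*

*Proof.* After contracting $Z'$, the rank of $I$ is at least $|I|-r(Z')+r(Z)$. Extending the prescribed subset to a basis gives (i). For (ii), write $y$ as a convex combination of independent sets, and use (i) to make each of them independent over $Z$. □

The next lemma is summation by parts.

**Lemma 3.** *If $\theta_1\ge\theta_2\ge\dots\ge0$ and $\sum_{l\le t}\alpha_l\le\sum_{l\le t}\alpha'_l$ for every $t$, then $\sum_l\theta_l^2\alpha_l\le\sum_l\theta_l^2\alpha'_l$.*

## 3 Algorithm overview

Let $1/\varepsilon$ be an integer, with $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0\le10^{-4}$. Set

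$$\delta=\varepsilon^3,\qquad q=\varepsilon^{-110},\qquad \eta=q^{-7},\qquad \Delta=h=q^{10},\qquad \tau=q^9/m,$$

$$\beta=\tfrac14+\varepsilon,\qquad W=(1+2\varepsilon)(\beta+\varepsilon)m.$$

We assume $m\ge q^{40}$. Note that $1/\delta\le q$. All constants hidden in $O(\cdot)$ are absolute.

### 3.1 Items

The algorithm guesses a target value, which we scale to $1$. We may assume that $\mathbf 0$ and all one-element solutions have value below $1$.

An *item* is a triple $e=(v,\ell,u_e)$, where $v\in G$, $\ell\in[k]$, and $u_e\le1$ is a power of $1-\varepsilon$ such that

$$w_e:=u_e^2\ge\max\{1/n,\ 2c(v)\}.\tag{2}$$

The weight $w_e$ is the gain that the item promises. Let $E$ be the set of items. We extend each matroid to $E$ by making the items of one element parallel. A set $S$ of items with distinct elements defines a member of $(k+1)^G$, so $f(S)$ and $U(S)$ are defined.

Let $\mathcal Y$ be the set of $y\in\mathbb R^E$ that lie in all $m$ matroid polytopes and satisfy $W\le w\cdot y\le m$. For $y\in\mathcal Y$, put $\mu(Z)=\sum_{e\in Z}w_ey_e$.

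### 3.2 Rounding algorithm

The rounding takes $y\in\mathcal Y$ and a graph $\Gamma$ on $E$. Let $N(e)$ consist of $e$ and its neighbors, and let $N(P)=\bigcup_{e\in P}N(e)$. On the support of $y$, define a symmetric matrix and a potential by

$$M_{eg}=\mathbf 1[g\in N(e)]+\mathbf 1[g=e]\,\frac{\varepsilon m}{y_e},\qquad \Phi(z)=2u\cdot z-z^{\mathsf T}Mz.$$

Call $z\ge0$ *stationary* if $(Mz)_e=u_e$ on its support. On that support we then have

$$z_e\le\frac{u_ey_e}{\varepsilon m},\qquad z(N(e))\le u_e.\tag{3}$$

**Lemma 4.** *In polynomial time, any $z\ge0$ can be made stationary without decreasing $\Phi$ or enlarging its support.*

The algorithm maintains a solution $S$, a flat $F_i\supseteq S$ in each $\mathcal M_i$, and a vector $z$ supported on a set $L$ of *live* items. Let $\theta$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ such that $u_e\le\theta$ on $L$. For $p\in L$, $e\in N(p)\cap L$ and $j\ge1$, define

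$$I_p(e)=\sum_{g\in N(p)\cap L}M_{eg}z_g,\qquad a_j=(1+\varepsilon)^j\theta/8,$$

$$K_j(p)=\{e\in N(p)\cap L:I_p(e)\ge a_j\},\qquad H_j=\{p\in L:u_p\ge\theta/8,\ y(K_j(p))\ge2\delta m\}.$$

For stationary $z$ we have $I_p(e)\le u_e\le\theta$, so $H_j$ is empty once $a_j>\theta$.

A set $Q\subseteq L$ is *admissible* if:

- **(A1)** $Q$ is independent over $S$ in every matroid;
- **(A2)** $f(S\cup A)-f(S)\ge w(A)$ for all $A\subseteq Q$;
- **(A3)** $Q$ is independent over $F_i$ in $\mathcal M_i$ for all but at most $\Delta$ indices $i$.

Subsets of admissible sets are admissible. For nonempty $P\subseteq L$, put

$$X_i(P)=\mathrm{cl}_i(F_i\cup P)\setminus\bigcup_{e\in P}\mathrm{cl}_i(F_i+e),\qquad \kappa(P)=z_{N(P)}^{\mathsf T}Mz_{N(P)}+\frac{2\theta^2}{\varepsilon m}\sum_iy(X_i(P)).$$

Here $z_Z$ agrees with $z$ on $Z$ and is zero elsewhere. We call $P$ *cheap* if $\kappa(P)\le\beta w(P)$. We also set $X_i(\emptyset)=\emptyset$ and $\kappa(\emptyset)=0$.

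To *delete* a set is to remove its live items from $L$ and set their $z$-values to zero. To *waste* a set is to delete it and add the $\mu$-mass of the removed items to a total called the *waste*. The *exposure* of an item is the sum, over all draws so far in Steps 3 and 5 below, of the conditional probability that it is drawn, given the past.

**Algorithm 1: Round$(y,\Gamma)$**

Start with $S=D=F_1=\dots=F_m=\emptyset$, $\Gamma'=\Gamma$, $L=\{e:y_e>0\}$ and $z_e=u_ey_e/((1+2\varepsilon)m)$. Waste all $e$ with $y(N(e))>(1+\varepsilon)m$. Then repeat the following iteration.

1. Make $z$ stationary, and let $L$ be its support. If $L=\emptyset$, stop with *failure*.
2. Add to $\Gamma'$ every pair of live items that is parallel over $F_i$ in $\mathcal M_i$ for some $i$. Let $T=\{e\in L:u_e>\theta/2\}$. If $y(T)<2\delta m$, waste $T$ and begin the next iteration.
3. Let $j$ be the largest index with $y(H_j)\ge\delta m$, or $j=0$ if there is none.
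   - If $j=0$, set $C=T\setminus H_1$ and $s=1$.
   - Otherwise draw $p\in H_j$ with probability $y_p/y(H_j)$, and set $C=K_j(p)\setminus H_{j+1}$ and $s=q$.
4. Give each $e\in C$ capacity $y_e$. For each admissible $s$-subset $Q$ of $C$ in turn, let $\lambda_Q$ be the least remaining capacity in $Q$, and subtract it from all capacities in $Q$. Let $C'$ be the set of items with capacity left. If $y(C')\ge y(C)/2$, call $C'$ *barren*, add it to $D$, delete it, and go to Step 8.
5. Draw $Q$ with probability proportional to $\lambda_Q$. Choose a cheap $P\subseteq Q$, called the *proposal*.
6. With probability $\eta$, *accept* $P$ and do the following.
   - (a) If $w(S\cup P)\ge1$, stop and output $S\cup A$ for a minimal $A\subseteq P$ with $w(S\cup A)\ge1$. Otherwise run the greedy algorithm on $U(S\cup P)$. If its value is at least $1$, stop and output its solution.
   - (b) Add $P$ to $S$. Delete $N(P)$, and then all sets $X_i(P)$.
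   - (c) Waste all sets $\mathrm{cl}_i(F_i\cup P)\setminus F_i$.
   - (d) Waste all sets $\mathrm{cl}_i(S)$.
7. Whether or not $P$ was accepted, replace each $F_i$ by the closure of a maximizer of $y(F)-2r_i(F)$ over $F\supseteq F_i\cup P$.
8. Waste every item $e$ whose exposure is at least $\tau y_e$.

The definitions in Step 3 give

$$y(C)\ge\delta m,\qquad\text{and}\qquad u_e\ge\theta/8,\quad y(K_{j+1}(e))<2\delta m\quad\text{for all }e\in C.\tag{4}$$

A barren set contains no admissible $s$-subset, since every such subset has an exhausted item. No live item is spanned by $S$ at the start of an iteration.

Rejected proposals also enter the flats. This forces later proposals to be nearly independent of them, which keeps $S$ from concentrating its effect on one neighborhood.

### 3.3 Cutting-plane algorithm

A *trial* consists of $h$ runs of Algorithm 1 with the same $y$. The first run uses the edgeless graph. Each later run uses the graph $\Gamma'$ left by its predecessor, whether or not that run failed.

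**Algorithm 2**

Let $R=n|E|+1$, and perform at most $R$ rounds.

1. Let $y$ be the point of least Euclidean norm among the points of $\mathcal Y$ satisfying all earlier cuts. Stop if there is none.
2. Perform $\lceil\delta^{-2}\ln(10R)\rceil$ independent trials. If some run outputs a solution, return it.
3. Otherwise let $\gamma_e$ be $w_e$ times the fraction of this round's runs that put $e$ into $D$. Add the cut $\{y':\gamma\cdot y'\le\varepsilon^2m/8\}$.

### 3.4 A construction method for analysis

We turn an optimal solution into a fixed set of items that keeps most of its promised gains against any solution of small value. This is the only place where the interaction between labels matters. Put

$$\rho=1+\frac{W+1+2d}{(1-\varepsilon)^3}=(1+O(\varepsilon))\,\frac{m+8d}{4}.$$

**Lemma 5.** *If $\mathrm{OPT}\ge\rho$, there is a set $O\subseteq E$, independent in all matroids, with $W\le w(O)\le m$ and the following property. Let $S$ be a set of items with distinct elements, such that the greedy algorithm on $U(S)$ returns a value below $1$. Then there is $O_S\subseteq O$ with $w(O_S)\le7/\varepsilon$ such that $U(O\setminus O_S)\cap U(S)=\emptyset$ and*

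$$f(S'\cup A)-f(S')\ge w(A)\qquad\text{for all }S'\subseteq S,\ A\subseteq O\setminus O_S.$$

## 4 Analysis for monotone and non-monotone k-submodular maximization

Fix $y\in\mathcal Y$. The first two lemmas show that Algorithm 1 is well defined.

**Lemma 6.** *At the start of each iteration, $r_i(F_i)$ is at most twice the total size of the earlier proposals. Moreover, every $Z\subseteq E$ satisfies*

$$y(\mathrm{cl}_i(F_i\cup Z)\setminus F_i)\le2|Z|.\tag{5}$$

**Lemma 7.** *Every admissible $s$-subset of $C$ has a cheap nonempty subset.*

Let $\Lambda$ be the sum of $\theta^2$ over the iterations that make a proposal. Let $\Lambda_b$ be the same sum over the iterations that find a barren set.

**Lemma 8.** *A run has at most $2|E|+1$ iterations. Any output is feasible and has value at least $1$. Moreover,*

$$\sum_{P\text{ added to }S}\theta^2|P|\le64,\qquad \mathbb E\Lambda\le65/\eta,\qquad \Lambda_b\le128/\delta.\tag{6}$$

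*Suppose that, for each item $e$, the quantity $\chi(e)\ge0$ is determined by the past and never decreases during the run. Then*

$$\mathbb E\sum_{\text{draws}}\ \sum_{e\text{ drawn}}\chi(e)\le2\tau\sum_ey_e\,\mathbb E\chi_{\rm final}(e).\tag{7}$$

The remaining lemmas concern one trial. They show that the learned graph has degrees close to $m$ at most, that little mass is wasted, and that barren sets contain little of the optimum.

**Lemma 9.** *Let $N^*$ denote the neighborhoods in the final graph of a trial. For every fixed $y^*$ in all $m$ matroid polytopes,*

$$\mathbb E\sum_ew_ey_e\,\big(y^*(N^*(e))-m\big)_+=O(mq^{28}).$$

**Lemma 10.** *The waste, averaged over the runs of a trial, has expectation $O(\delta m)$.*

**Lemma 11.** *For the set $O$ of Lemma 5, every run of a trial satisfies $\mathbb E\,w(O\cap D)=O(\delta m)$.*

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le\frac12$, $k\ge2$, $d\ge0$ and $m\ge\varepsilon^{-c_0}$. Let $f$ be nonnegative and $k$-submodular, not necessarily monotone. A randomized algorithm returns a feasible solution of problem (1) which, with probability at least $2/3$, has value at least*

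$$\frac{4-\varepsilon}{m+8d}\,\mathrm{OPT}.$$

*It uses $(nk)^{\varepsilon^{-O(1)}}\mathrm{poly}(m,d)$ oracle calls and arithmetic operations.*

*Proof.* We first use the parameters of Sect. 3 and assume $\mathrm{OPT}\ge\rho$. We show that Algorithm 2 returns a solution with probability at least $2/3$.

*A failed run.* Let $L_0$ be the live set after initialization. Since $u_eu_g\le(w_e+w_g)/2$ and $y(N(e))\le(1+\varepsilon)m$ on $L_0$, the potential at that moment satisfies

$$\Phi(z)\ge\frac{\mu(L_0)}{(1+2\varepsilon)m}\ge\beta+\varepsilon-\frac{\mu(E\setminus L_0)}{m}.$$

Deleting $N(P)$ from a stationary vector lowers $\Phi$ by exactly $z_{N(P)}^{\mathsf T}Mz_{N(P)}$. Any other deletion of a live set $Z$ lowers $\Phi$ by at most $2u\cdot z_Z\le2\mu(Z)/(\varepsilon m)$, by (3). Hence Step 6(b) lowers $\Phi$ by at most $\kappa(P)\le\beta w(P)$. A failed run ends with $\Phi=0$ and $w(S)<1$. Therefore

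$$\text{waste}+\mu(D)\ge\varepsilon^2m/2.\tag{8}$$

*The cuts.* The trial averages of the waste and of $w(O\cap D)$ lie in $[0,m]$. By Lemmas 10 and 11, their expectations are at most $C_0\delta m$ for an absolute constant $C_0$. Choose $\varepsilon_0$ so that $(C_0+1)\delta\le\varepsilon^2/8$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ both averages over the trials are at most $\varepsilon^2m/8$ in every round performed. Assume this event.

Then $\mathbf 1_O\in\mathcal Y$ satisfies every cut. If all runs of a round fail, (8) gives $\gamma\cdot y\ge3\varepsilon^2m/8$. The next point $y^+$ of least norm thus satisfies $\gamma\cdot(y-y^+)\ge\varepsilon^2m/4\ge1$. We have $\|\gamma\|^2\le|E|$, and $y$ has least norm in a convex set containing $y^+$. Hence

$$\|y^+\|^2\ge\|y\|^2+\|y^+-y\|^2\ge\|y\|^2+1/|E|.$$

Since $\|\mathbf 1_O\|^2\le n$, this cannot happen in all $R$ rounds.

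*The target.* Let $f_0$ be the best value of a solution with at most one element, so that $\mathrm{OPT}\le(n+1)f_0$. The case $f_0=0$ is trivial. Otherwise, run Algorithm 2 for each target $(1+\varepsilon)^lf_0\le(n+1)f_0$ with $l\ge1$. Return the best solution seen, including the one of value $f_0$. With probability at least $2/3$, its value is at least $\mathrm{OPT}/((1+\varepsilon)\rho)$.

This is the ratio $(4-O(\varepsilon))/(m+8d)$ for $m\ge\varepsilon^{-4400}$. Dividing $\varepsilon$ by an absolute constant, and rounding its reciprocal up, gives the stated ratio and threshold.

*Running time.* There are $O(nk\varepsilon^{-1}\log(2n))$ items. Steps 4 and 5 of Algorithm 1 enumerate sets of size at most $q$. Step 7 and separation over $\mathcal Y$ are submodular minimization problems. The point of least norm is the projection of the origin onto the affine hull of a face. It therefore has polynomial encoding length and can be found by the ellipsoid method (Grötschel et al. 1988). □

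Taking $d=1$ gives the setting of Yu et al. (2023).

**Corollary 1.** *For every fixed $\varepsilon>0$ and all sufficiently large $m$, nonnegative $k$-submodular maximization with a knapsack and $m$ matroid constraints has a randomized polynomial-time $\frac{4-\varepsilon}{m}$-approximation. This holds for all $k\ge2$, with or without monotonicity.*

## 5 Analysis for tightness

Hajiaghayi and Mittal (2026, Theorem 1.7) prove the following for every $\varepsilon>0$ and all sufficiently large $m$. Take any randomized algorithm for unit-weight $m$-matroid intersection whose expected number of independence queries is polynomial. Then there are arbitrarily large instances on which its probability of returning a feasible set of size at least $(4+\varepsilon)\mathrm{OPT}/m$ tends to zero.

**Theorem 2.** *Let $k\ge2$ and $d=o(m)$. The best ratio for problem (1) achievable by randomized oracle algorithms, in polynomial time for each fixed $m$, is $(4+o(1))/m$ as $m\to\infty$. This holds for monotone functions and for general nonnegative $k$-submodular functions.*

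*Proof.* Theorem 1 attains this ratio. Conversely, $f(\mathbf x)=|U(\mathbf x)|$ is monotone and $k$-submodular. With zero costs, problem (1) is then unit-weight $m$-matroid intersection, and the quoted theorem applies. □

Taking $\varepsilon=m^{-1/c_0}$ in Theorem 1 bounds the error term. Linear objectives are included, because a nonnegative linear function of $U(\mathbf x)$ is $k$-submodular.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $m$, problem (1) has a randomized polynomial-time $\frac{4-m^{-c}}{m+8d}$-approximation. In particular, weighted $m$-matroid intersection can be approximated within the factor $m/4+O(m^{1-c})$.*

## 6 Conclusions

Under a knapsack and $m$ matroid constraints, the best ratio for $k$-submodular maximization is $(4+o(1))/m$, and monotonicity does not affect the leading term. The same holds with $o(m)$ knapsacks. The analysis needs very large $m$, and it determines neither the best ratio for small $m$ nor the true order of the error term.

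## Appendix

**Proof of Lemma 4.** Restrict $M$ and $u$ to the support of $z$. If $M$ is positive definite, move $z$ toward the maximizer $M^{-1}u$ of $\Phi$, until it arrives or a coordinate vanishes.

Otherwise, symmetric Gaussian elimination gives $b\ne0$ with $b^{\mathsf T}Mb\le0$. This vector has entries of both signs, because $M$ is nonnegative with positive diagonal. The nonnegative points of the line $z+\mathbb Rb$ thus form a bounded segment, on which $\Phi$ is convex. Move to the better endpoint.

Each move reaches a stationary vector or shrinks the support, so at most $|E|$ moves are needed. □

**Proof of Lemma 5.** Order the labeled elements of an optimal solution, and consider their successive marginal gains. Each gain is below $1$, and their sum is at least $\mathrm{OPT}-1$. For each positive gain $g$, take the largest power $u$ of $1-\varepsilon$ with $u^2\le(1-\varepsilon)g$. Then $u^2\ge(1-\varepsilon)^3g$.

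The resulting triples that violate (2) have total weight at most $1+2d$. The others are items of total weight at least $W$. Keep a subset $O$ of them with $W\le w(O)\le W+1\le m$. By orthant submodularity, each $o\in O$ has gain at least $w_o/(1-\varepsilon)$ over any set of earlier items of $O$.

Now let $S$ be given. By Lemma 1, every solution supported in $U(S)$ has value below $3$. So the items of $O$ with elements in $U(S)$ have total weight at most $3$. Let $O'$ be the rest of $O$.

Obtain $\bar S$ from $S$ by changing every label. The meet and the join of $O'\cup S$ and $O'\cup\bar S$ both equal $O'$. Therefore

$$f(O')-f(O'\cup S)\le f(O'\cup\bar S)-f(O')\le f(\bar S)-f(\emptyset)\le3.$$

For $o\in O'$, let $b_o$ be its gain over the earlier items of $O'$. Let $b'_o\le b_o$ be its gain over those items together with $S$. Then

$$\sum_{o\in O'}(b_o-b'_o)=f(O')-f(\emptyset)-f(O'\cup S)+f(S)\le6.$$

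If $b'_o<w_o$, then $b_o-b'_o\ge\varepsilon w_o$. Such items have total weight at most $6/\varepsilon$. Let $O_S$ consist of them and of $O\setminus O'$, so that $w(O_S)\le7/\varepsilon$. Add the items of $A\subseteq O\setminus O_S$ to $S'$ in order. By orthant submodularity, each gains at least $b'_o\ge w_o$. □

**Proof of Lemma 6.** The flat $F_i$ maximizes $y(F)-2r_i(F)$ among its own supersets. This holds initially because $y$ is in the matroid polytope, and later by Step 7. Comparing $F_i$ with $\mathrm{cl}_i(F_i\cup Z)$ gives (5).

A proposal $P$ lowers $y(F_i)-2r_i(F_i)$ by at most $2|P|$, because $F_i\cup P$ is a candidate in Step 7. This quantity starts at $0$ and is always at most $-r_i(F_i)$. The rank bound follows. □

**Proof of Lemma 7.** Let $Q\subseteq C$ be admissible with $|Q|=s$. By (3) and (4),

$$z(K_{j+1}(e))\le2\varepsilon^2\theta\qquad(e\in Q).\tag{9}$$

*Case 1: $j=0$.* Here $Q=\{e\}$ with $u_e>\theta/2$, and all sets $X_i(Q)$ are empty. Thus

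$$\kappa(Q)=\sum_{g\in N(e)\cap L}z_gI_e(g)\le a_1u_e+2\varepsilon^2\theta^2\le\Big(\frac{1+\varepsilon}4+8\varepsilon^2\Big)w_e\le\beta w_e.$$

*Case 2: $j\ge1$.* Write $a=a_j$, $a'=a_{j+1}$ and $B=N(p)$. Then $\theta/8\le a'\le2\theta$. Sums over $g$ and $g'$ below range over live items.

For $e\in Q$, stationarity gives $u_e=I_p(e)+z(N(e)\setminus B)$, and $I_p(e)\ge a$. By the arithmetic–geometric mean inequality, $w_e\ge4a\,z(N(e)\setminus B)$. With $n_g=|Q\cap N(g)|$, it follows that

$$\sigma:=\sum_{g\notin B}z_gn_g\le\frac{w(Q)}{4a}.\tag{10}$$

Let $P$ contain each item of $Q$ independently with a probability $t$ to be chosen. Put $\pi_g=\min\{1,tn_g\}$ and $n_{gg'}=|Q\cap N(g)\cap N(g')|$. If $g,g'\in N(P)$, then $P$ meets $N(g)\cap N(g')$, or it meets both $N(g)\setminus N(g')$ and $N(g')\setminus N(g)$. So

$$\Pr[g,g'\in N(P)]\le\min\{1,tn_{gg'}\}+\pi_g\pi_{g'}.$$

For the first term and fixed $g$, we have

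$$\sum_{g'}M_{gg'}z_{g'}\min\{1,tn_{gg'}\}\le\min\Big\{\theta,\ t\sum_{e\in Q\cap N(g)}I_e(g)\Big\}\le\min\{\theta,a'tn_g\}+t\theta\,|\{e\in Q:g\in K_{j+1}(e)\}|.$$

For the second term, use $\pi_g\pi_{g'}\le(\pi_g^2+\pi_{g'}^2)/2$ and $(Mz)_g\le\theta$. Together with (9), these bounds give

$$\mathbb E\,z_{N(P)}^{\mathsf T}Mz_{N(P)}\le2\varepsilon^2\theta^2tq+\sum_gz_g\psi(tn_g),\qquad \psi(x)=\min\{\theta,a'x\}+\theta\min\{1,x^2\}.\tag{11}$$

Let $\phi(x)=x/(1+x)$, so that $\phi(2x)-\phi(x)=x/((1+x)(1+2x))$. We claim that, for $x>0$,

$$\psi(x)/x\le a'(1-\phi(x))+18\theta\,(\phi(2x)-\phi(x)).$$

For $x\le1$, the left side is at most $a'+\theta x$, and the right side is at least $a'-a'x+3\theta x\ge a'+\theta x$. For $x\ge1$, the left side is at most $2\theta/x$, and the right side is at least $3\theta/x$. This proves the claim.

Define $\Psi(t)=\sum_{g\notin B}z_gn_g\phi(tn_g)\in[0,\sigma]$. As $\theta\le8a'$, the claim gives

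$$\sum_{g\notin B}z_g\psi(tn_g)\le ta'\big[\sigma-\Psi(t)+144(\Psi(2t)-\Psi(t))\big].\tag{12}$$

Consider the values $t=2^l/(\delta q)$ for integers $0\le l<\lceil150\ln(1/\varepsilon)\rceil$. They all satisfy $1/(\delta q)\le t\le\delta$. At least one of them satisfies

$$144(\Psi(2t)-\Psi(t))\le\Psi(t)+\varepsilon\sigma.$$

Indeed, otherw $\sigma>0$, and each doubling multiplies $\Psi+\varepsilon\sigma$ by more than $145/144$. This is impossible, since $\Psi+\varepsilon\sigma$ stays in $[\varepsilon\sigma,(1+\varepsilon)\sigma]$ and $(145/144)^{150\ln(1/\varepsilon)}>(1+\varepsilon)/\varepsilon$.

Fix such a $t$. By (10), the right side of (12) is at most $(1+\varepsilon)^2tw(Q)/4$. The items of $B$ contribute at most $2\theta z(B)\le2\theta^2\le2\varepsilon^2\theta^2tq$ to the sum in (11).

It remains to bound the sets $X_i(P)$. Suppose $Q$ is independent over $F_i$. An item of $X_i(P)$ then forms a unique circuit with $Q$ in $\mathcal M_i/F_i$. This circuit has at least two items of $Q$, and all of them must lie in $P$. By (5), $\mathbb E\,y(X_i(P))\le2qt^2$. For each of the at most $\Delta$ other indices, (5) gives the bound $2qt$. So the second part of $\kappa(P)$ has expectation at most

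$$\frac{2\theta^2}{\varepsilon m}\cdot2qt\,(tm+\Delta)\le8\varepsilon^2\theta^2tq.$$

Finally, $\theta^2q\le64w(Q)$ by (4). Hence

$$\mathbb E\kappa(P)\le\Big(\frac{(1+\varepsilon)^2}4+768\varepsilon^2\Big)tw(Q)<\beta\,\mathbb Ew(P).$$

The inequality is strict, so some nonempty outcome is cheap. □

**Proof of Lemma 8.** A proposed item enters every $F_i$, so by (A3) it is never proposed again. Every iteration but the last deletes or proposes an item. This bounds the number of iterations.

By (A1), any output is independent in all matroids. Its support is that of a set of items of weight at most $2$, so (2) gives all knapsack constraints. Its value is at least $1$ by (A2) or by the test in Step 6(a).

Every item of $C$ has weight at least $\theta^2/64$, and $w(S)<1$. This gives the first bound in (6). Including a possible final acceptance, the sum of $\theta^2$ over accepted proposals is at most $65$. The expectation of this sum is $\eta\,\mathbb E\Lambda$, which gives the second bound. Barren sets are disjoint, each has $\mu$-mass at least $\delta m\theta^2/128$, and $\mu(E)\le m$. This gives the third bound.

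Step 3 draws $e$ with probability at most $y_e/(\delta m)$. In Step 5 we have $s\sum_Q\lambda_Q\ge\delta m/2$, so $e$ is drawn with probability at most $2qy_e/(\delta m)$. One iteration therefore adds at most $\tau y_e$ to the exposure of $e$. By Step 8, the exposure never exceeds $2\tau y_e$. To obtain (7), replace each indicator of a draw by its conditional probability, and bound $\chi(e)$ by its final value. □

**Proof of Lemma 9.** Let $N^i(e)$ consist of $e$ and the items joined to it during the trial because of matroid $i$.

Within one run, consider the last flat $F_i$ that does not contain $e$. All neighbors of $e$ recorded in that run for matroid $i$ are parallel to $e$ over this flat. By (5), $y(N^i(e))\le2h$.

For $\vartheta\in\{1,\frac12,\dots\}$, let $E_\vartheta=\{e:\vartheta/2<u_e\le\vartheta\}$. Let $Z_{i,\vartheta}$ be the union of the flats $F_i$ used in Step 2, over all runs and all iterations with $\theta\ge\vartheta$. For $e\in E_\vartheta$ we have $N^i(e)\subseteq\mathrm{cl}_i(Z_{i,\vartheta}+e)$.

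Apply Lemma 2(ii) to $y^*$ and $Z_{i,\vartheta}$, and let $b^{i,\vartheta}\ge0$ be the vector removed from $y^*$. For $e\in E_\vartheta$, this gives $y^*(N^*(e))\le m+\sum_ib^{i,\vartheta}(N^i(e))$. Since adjacency is symmetric,

$$\sum_{e\in E_\vartheta}y_e\big(y^*(N^*(e))-m\big)_+\le\sum_i\sum_gb^{i,\vartheta}_g\,y(N^i(g))\le2h\sum_ir_i(Z_{i,\vartheta}).$$

By Lemma 6, $\sum_\vartheta\vartheta^2r_i(Z_{i,\vartheta})\le\frac83q\sum_{\text{runs}}\Lambda$. By (6), the expectation in the lemma is $O(mh^2q/\eta)=O(mq^{28})$. □

**Proof of Lemma 10.** We bound the five sources of waste.

*Initialization.* By Lemma 9 with $y^*=y$, the expected waste is $O(mq^{28}/(\varepsilon m))=O(q^{29})$.

*Step 2.* Each value of $\theta$ contributes at most once. The total is at most $\sum_\theta2\delta m\theta^2=O(\delta m)$.

*Step 8.* An iteration with a draw raises $\sum_ew_e\cdot\text{exposure}(e)$ by at most $(q+1)\theta^2$. The waste is thus at most $(q+1)(\Lambda+\Lambda_b)/\tau$, which has expectation $O(m/q)$.

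*Step 6(c).* An item wasted here lies outside $N(P)$ and outside all $X_i(P)$. It is therefore parallel to some $e\in P$ over some $F_i$. So it belongs to $N'(e)\setminus N(e)$, where $N'$ refers to the current $\Gamma'$. Its weight is at most $64w_e$.

Define $\omega(\Gamma)=\sum_ew_ey_e\,y(N(e))$. Applying (7) with $\chi(e)=w_e\,y(N'(e)\setminus N(e))$ bounds the expected waste by $128\tau\,\mathbb E[\omega(\Gamma'_{\rm final})-\omega(\Gamma)]$. These differences telescope over the trial. By Lemma 9, the final value of $\omega$ has expectation $O(m^2)$. The average waste per run therefore has expectation $O(\tau m^2/h)=O(m/q)$.

*Step 6(d).* Fix $i$ and the end of any iteration. Let $Z\subseteq\mathrm{cl}_i(S)$ be the set of items wasted so far in this step because of matroid $i$. Let $P^l$ be the $l$th proposal and $F^l$ the flat after it, with $F^0=\emptyset$. Put $B^l=\mathrm{cl}_i(F^{l-1}\cup P^l)$ if $P^l$ was accepted, and $B^l=F^{l-1}$ otherwise.

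The sets $Z^l=Z\cap(F^l\setminus F^{l-1})$ partition $Z$. By Step 6(c), $Z^l\cap B^l=\emptyset$. Let $A^l$ be a basis of $Z^l$ in $\mathcal M_i/B^l$. If $Z^l\ne\emptyset$, then $A^l\ne\emptyset$, and (5) for $F^{l-1}$ gives

$$y(Z^l)\le2(q+|A^l|)\le4q|A^l|.$$

Take all sets $A^l$, together with the accepted proposals $P^l$ that are independent over $F^{l-1}$. Order them by $l$, with $P^l$ before $A^l$. Each is independent over its predecessors, and all lie in $\mathrm{cl}_i(S)$, which has rank $|S|$. Hence $\sum_l|A^l|$ is at most the total size of the other accepted proposals.

Summing over $i$ and using (A3), the $y$-mass wasted so far in Step 6(d) is at most $4q\Delta|S|$. Since $\theta$ never increases, Lemma 3 and (6) bound the $\mu$-mass by $256q\Delta=O(q^{11})$.

All five bounds are $O(\delta m)$, because $m\ge q^{40}$ and $1/q\le\delta$. □

**Proof of Lemma 11.** We track the items of $O$ displaced by the run. We then show that a barren set containing many items of $O$ would have an admissible subset.

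*Displaced items.* For each $i$, maintain two shrinking subsets $O'_i$ and $O_i$ of $O$, both initially equal to $O$. Using Lemma 2(i), keep $O'_i$ independent over $F_i$, with $|O\setminus O'_i|\le r_i(F_i)$.

The set $O_i$ is kept independent over $S$, as follows. Give every $o\in O$ an $i$-counter, initially zero, and let $Z_i$ be the set of items whose $i$-counter has reached $q^3$. A proposal $P$ is *$i$-forced* if $O_i\cap Z_i$ is not independent over $S\cup P$.

Before the decision on acceptance, choose $R_i\subseteq O_i$ with $|R_i|\le|P|$ such that $O_i\setminus R_i$ is independent over $S\cup P$. If $P$ is not $i$-forced, choose $R_i$ disjoint from $Z_i$, as Lemma 2(i) allows, and increase the $i$-counters on $R_i$ by one. If $P$ is then added to $S$, remove $R_i$ from $O_i$. Let $Y_i$ be the set of items removed from $O_i$ by proposals that were not $i$-forced.

Call $o\in O$ *spoiled* at a given moment if it is of one of these types:

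1. it lies in the set $O_S$ of Lemma 5, for the final $S$ of the run;
2. it is missing from more than $\Delta/q$ of the sets $O'_i$;
3. it lies in more than $q$ of the sets $Y_i$;
4. it has been removed from some $O_i$ by an $i$-forced proposal.

*Spoiled items.* We bound the weight of the items that are spoiled when they enter $D$. Each has weight at most $\theta^2$ at that moment.

Lemma 5 applies to the final $S$ by Step 6(a), so type 1 contributes at most $7/\varepsilon$.

After $b$ proposals, Lemma 6 shows that there are at most $2mq^2b/\Delta$ items of type 2. By Lemma 3 they contribute at most $2mq^2\Lambda/\Delta$, which has expectation $O(m/q)$.

At any time there are at most $m|S|/q$ items of type 3. By Lemma 3 and (6), they contribute at most $64m/q$.

For type 4, consider the first $b$ proposals, and fix $Z_i$ at its value after them. Then $|Z_i|\le qb/q^3$. Let $P$ be one of these proposals, and let $\hat S$ be the union of the proposals before it, so that $S\subseteq\hat S\subseteq F_i$ at that time. If $P$ is $i$-forced, it is not independent over $S\cup(O_i\cap Z_i)$, and hence not over $\hat S\cup Z_i$. If $P$ is also independent over $F_i$, then adding it to $\hat S$ lowers $r_i(\hat S\cup Z_i)-r_i(\hat S)$ by at least one. This quantity is nonnegative, never increases, and starts at $|Z_i|$.

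By (A3), there are therefore at most $(m/q^2+\Delta)b$ pairs $(P,i)$ with $P$ an $i$-forced proposal among the first $b$. A pair spoils items only if $P$ is accepted, which has conditional probability $\eta$. It then spoils at most $q$ items, and those that later enter $D$ have weight at most $\theta^2$ each. By Lemma 3, the expected contribution of type 4 is at most

$$\eta q\,(m/q^2+\Delta)\,\mathbb E\Lambda=O(m/q).$$

*Unspoiled items.* Let $A$ be the set of unspoiled items of $O$ in one barren set. Every subset of $A$ with at most $q$ items satisfies (A2) and (A3). Live singletons satisfy (A1). Thus $A=\emptyset$ if $s=1$.

Suppose $s=q$, so that $A\subseteq N(p)$ for the item $p$ drawn in Step 3. Note that $A\subseteq O_i\cup Y_i$ for every $i$. Form a graph on $A$ by doing the following for each $i$.

- Join any two items of $A\cap Y_i$.
- For each $o\in A\cap Y_i$ such that $O_i+o$ is dependent in $\mathcal M_i/S$, choose another item of its unique circuit. Such an item exists because $o$ is live. Join it to $o$ if it lies in $A$.

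A stable set of this graph has at most one item outside each $O_i$, and it avoids the corresponding circuit. So it satisfies (A1). Consequently, there is no stable set of size $q$.

Let $\nu=\max_i|Y_i\cap N(p)|$. The number of edges is at most $\sum_i|A\cap Y_i|^2\le q\nu|A|$. Turán's theorem gives $|A|^2\le q\,(|A|+2q\nu|A|)$, and so

$$|A|\le q+2q^2\nu.\tag{13}$$

To bound $\nu$, condition on the earlier runs, so that $N(p)$ is a fixed set for each $p\in E$. Over the proposals that are not $i$-forced, the numbers $|R_i\cap N(p)|$ are each at most $q$. By the counters, their sum is at most $q^3|O\cap N(p)|$. Each is added to $|Y_i\cap N(p)|$ with conditional probability at most $\eta$. For $0\le x\le1$ we have $1+\eta(\exp(x)-1)\le\exp(2\eta x)$. Successive conditioning therefore gives

$$\mathbb E\exp\Big(\frac{|Y_i\cap N(p)|-2q^{-4}|O\cap N(p)|}{q}\Big)\le1.$$

Put $\xi(p)=\big(\max_i|Y_i\cap N(p)|-2q^{-4}|O\cap N(p)|\big)_+$. Summing over $i$ and using Jensen's inequality, we get $\mathbb E\,\xi_{\rm final}(p)\le q\ln(m+1)$.

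Let $\zeta(p)=\xi(p)+(|O\cap N(p)|-m)_+$. This quantity is determined by the past and never decreases. By (13) and $\theta^2\le64w_p$,

$$w(A)\le\theta^2\,(q+4m/q^2)+128q^2\,w_p\,\zeta(p).$$

Sum this over all barren sets. By (6), the first term contributes $O(m/q)$. For the second term, use (7) with $\chi(p)=w_p\zeta(p)$ and Lemma 9 with $y^*=\mathbf 1_O$. Its expected contribution is

$$O(q^2\tau)\cdot O\big(mq\ln(m+1)+mq^{28}\big)=O\big(q^{12}\ln(m+1)+q^{39}\big)=O(m/q).$$

Adding all contributions gives $\mathbb E\,w(O\cap D)=O(m/q)=O(\delta m)$. □
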